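\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{A Sublinear Hint Makes Every TSP Instance Nearly Greedy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solvers for the traveling salesman problem (TSP) often let each city choose its successor from a short list. Lists of nearest neighbors work on uniform random instances and fail on others. We prove that short lists can be computed for every instance from less than one bit of information per city. For arbitrary asymmetric costs and every $k\ge\log n$, some hint of at most $n/k$ bits lets a deterministic polynomial-time algorithm give each city $k^{O(1)}$ candidate successors, among which lies an exactly optimal tour. The bounds do not depend on the size of the costs. Consequently, an ensemble of $(\log n)^{O(n)}$ polynomial-time solvers covers all instances, and one polynomial-time sampler finds an optimal tour with probability $2^{-O(n\log\log n)}$. The best previously published exponent that we know of is of order $n\log n$. The main step is a structure theorem: an optimal tour is a union of polylogarithmically many matchings, none of which can be improved by a short exchange, even if subtours are allowed.
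\end{abstract}

\section{Introduction}
The traveling salesman problem (TSP) asks for a cheapest cycle through $n$ cities. Many classical and learning-based solvers first compute a short list of plausible neighbors for each city and then search within these lists~\cite{helsgaun,neurolkh}. A greedy solver is the extreme case, with a single candidate at each step.

Li and Zhang~\cite{lizhang} examined how far this bias can be trusted. In their experiments on uniform random points, about $87\%$ of the cities are joined to their nearest neighbor in the optimal tour. On two close parallel lines the fraction tends to zero, and the trained solvers that they tested perform badly. They then asked whether an ensemble of efficient solvers with different biases could cover all instances. They showed that polynomially many exact solvers cannot do so unless $\mathrm P=\mathrm{NP}$.

This leaves two questions. How much must a solver be told about an instance before it can safely restrict itself to short lists? And how many solvers are enough? One can always name the tour, using about $n\log n$ bits, or assign one solver to each of the $(n-1)!$ tours. Dynamic programming does not improve these answers, because each solver must run in polynomial time. For Hamiltonian paths, it is a known problem whether $O(n)$ bits suffice~\cite{paturi,witness}.

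In this paper, we show that $o(n)$ bits give lists of polylogarithmic length, and hence that $O(n\log\log n)$ bits give the tour. Both statements concern the exact optimum for arbitrary costs. They assume no geometry, symmetry, triangle inequality or input distribution.

\section{Overview}
We first replace nearest-neighbor edges by \emph{locally optimal matchings} and prove that few of them suffice to cover an optimal tour (\textbf{Theorem~\ref{thm:structure}}). The difficulty is that an exchange which lowers the cost may break the tour into subtours. We show that any large, well-spread family of short exchanges has a subfamily whose combined effect is again a single tour. We then give an algorithm that traps a locally optimal matching in a sparse graph after reading a small part of it (\textbf{Theorem~\ref{thm:container}}). Together these yield the main result on candidate lists (\textbf{Theorem~\ref{thm:main}}) and the bound on ensembles (\textbf{Theorem~\ref{thm:ensemble}}). The proofs are in the Appendix.

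\section{The local structure of optimal tours}
\subsection{From nearest neighbors to locally optimal matchings}
An instance is a set $V$ of $n\ge3$ cities with an integer cost $c(u,v)$, written in binary, for each arc $(u,v)$, $u\ne v$. We put $c(u,u)=\infty$, and logarithms are binary. A tour is a cyclic permutation $s$ of $V$, and its cost is $\sum_u c(u,s(u))$.

We may assume that the optimal tour is unique. Indeed, number the arcs from $0$, multiply all costs by $2^{n^2}$, and add $2^i$ to arc $i$. This takes polynomial time and selects one of the original optimal tours.

A \emph{matching} is a set of arcs with distinct tails and distinct heads.

\begin{definition}[Locally Optimal Matching]
A matching $M$ is \emph{$L$-locally optimal} if, for all distinct arcs $(u_1,v_1),\dots,(u_\ell,v_\ell)\in M$ with $2\le\ell\le L$,
\[
\sum_{i=1}^{\ell}c(u_i,v_i)<\sum_{i=1}^{\ell}c(u_i,v_{i+1}),\qquad\text{where }v_{\ell+1}=v_1.
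\]
\end{definition}

\begin{remark}
A matching that sends each tail to its unique nearest neighbor is $L$-locally optimal for all $L$. Unlike the nearest-neighbor relation, local optimality is unchanged when $c(u,v)$ is replaced by $c(u,v)+a(u)+b(v)$. This operation also leaves the optimal tour unchanged.
\end{remark}

\subsection{Decomposition under arbitrary costs}
The optimal tour itself need not even be $2$-locally optimal, since exchanging two heads always splits it into two subtours. A small number of classes removes all such exchanges.

\begin{theorem}\label{thm:structure}
There are absolute constants $L_0$ and $C_0$ with the following property. For every integer $L\ge\max\{L_0,\log n\}$ and every instance with a unique optimal tour, the arcs of that tour can be partitioned into at most $L^{C_0}$ matchings, each of which is $L$-locally optimal.
\end{theorem}

\section{Candidate lists}
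\subsection{Lists for one matching}
View the arcs as edges of a bipartite graph with $n$ tails and $n$ heads. The volume of a vertex set is the sum of its degrees. A graph is a \emph{$\gamma$-expander} if every set $S$ with at most half of the total volume has at least $\gamma\operatorname{vol}(S)$ edges to its complement. We use the standard decomposition by repeated Cheeger cuts~\cite{kvv}: in deterministic polynomial time, one can delete at most half of the edges of a graph on $2n$ vertices so that each remaining component is a $\gamma$-expander, where $\gamma=\Theta(1/\log^2n)$ and $\gamma\le1$.

Algorithm~\ref{alg} divides the arcs of these expanders into cheap and expensive ones. It then uses the hint to assign heights to the vertices. For a suitable hint, nearly all expensive arcs of $M$ have their tail above their head. Expansion prevents this from holding for nearly all expensive arcs of the graph, so many arcs can be discarded.

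\begin{algorithm}[ht]
\caption{Candidate Arcs for a Locally Optimal Matching}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} The costs, an integer $J$, and a hint consisting of lists of arcs.
\STATE Let $B$ be the set of all arcs and let $Y=\emptyset$.
\WHILE{$|B|\ge100Jn/\gamma$}
\STATE Find $B_0\subseteq B$ with $|B_0|\ge|B|/2$ whose components are $\gamma$-expanders.
\STATE Find a basic solution $\xi\in[-1,1]^{B_0}$ minimizing $\sum_e c(e)\xi_e$, subject to $\sum_{e\ni x}\xi_e=0$ at every vertex $x$. Put $B^-=\{e:\xi_e>0\}$ and $B^+=\{e:\xi_e<0\}$.
\STATE Read an ordered list $F$ of arcs from the hint.
\STATE For each tail $u$, let $h(u)$ be the first position in $F$ of an arc whose head $v$ satisfies $(u,v)\in B^-$, or $+\infty$ if there is none.
\STATE For each head $v$, let $h(v)$ be the $J$-th largest of the values $h(u)$ with $(u,v)\in B^-$, counted with multiplicity, or $-\infty$ if there are fewer than $J$.
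\STATE Delete $Z=\{(u,v)\in B^+:h(v)\ge h(u)\}$ from $B$.
\STATE Read a list of exceptional arcs from the hint and add them to $Y$.
\ENDWHILE
\STATE \textbf{Output:} $B\cup Y$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:container}
Algorithm~\ref{alg} runs in polynomial time. Let $L\ge\log^2n$ and $1\le J\le n$. For every $L$-locally optimal matching $M$, there is a hint of
\[
O\!\left(\frac{|M|\log^6n}{L}+\frac{nL\log^4n}{J}\right)
\]
bits on which the algorithm returns a set of $O(Jn\log^2n)$ arcs containing $M$.
\end{theorem}

\subsection{Lists for the whole tour}
We apply Algorithm~\ref{alg} once for each matching in Theorem~\ref{thm:structure}. It does not need to know which cities a matching covers, so the hint need not describe the partition.

\begin{theorem}\label{thm:main}
There are an absolute constant $C$ and a deterministic polynomial-time algorithm with the following property. For every instance and every integer $k\ge\log n$, there is a hint of at most $n/k$ bits on which the algorithm assigns to each city $u$ a list $\mathcal N(u)$ of at most $k^C$ cities, such that some optimal tour $s$ satisfies $s(u)\in\mathcal N(u)$ for all $u$.
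\end{theorem}

\begin{remark}
For every fixed $a\ge1$, a hint of $n/\log^an$ bits gives lists of polylogarithmic length. For every fixed $\varepsilon>0$, a hint of $n^{1-\Omega(\varepsilon)}$ bits gives lists of length $n^\varepsilon$. The theorem asserts that the hint exists, and gives no efficient way to find it. The constant $C$ is very large and has not been optimized.
\end{remark}

Our proof does not reach lists of constant length.

\begin{conjecture}\label{conj}
In the setting of Theorem~\ref{thm:main}, a hint of $O(n)$ bits suffices for lists of length $O(1)$.
\end{conjecture}

\section{The power of ensembles: How many solvers are enough?}
We use the exact version of the algorithmic coverage of~\cite{lizhang}, without the restriction to polynomially many solvers.

\begin{definition}[Uniform Coverage]
A \emph{uniform coverage} of size $2^{b(n)}$ is a polynomial-time algorithm $\mathcal A$ such that, for every instance $I$ with $n$ cities, $\mathcal A(I,y)$ is an optimal tour for some $y\in\{0,1\}^{b(n)}$. The solvers in the ensemble are the maps $\mathcal A(\cdot,y)$.
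\end{definition}

\subsection{Coverage far below the number of tours}
\begin{theorem}\label{thm:ensemble}
TSP with arbitrary costs has a uniform coverage of size $(\log n)^{O(n)}$. In particular, a randomized polynomial-time algorithm outputs an optimal tour of every instance with probability at least $2^{-O(n\log\log n)}$.
\end{theorem}

\subsection{Limits of further improvement}
Drucker~\cite{drucker} proved that, unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, there is no $\varepsilon>0$ for which a polynomial-time algorithm finds a satisfying assignment of every satisfiable 3-CNF formula of length $N$ with probability at least $2^{-N^{1-\varepsilon}}$. The standard reduction to TSP uses $O(N)$ cities and recovers an assignment from an optimal tour. Under this assumption, the exponent in Theorem~\ref{thm:ensemble} therefore cannot be lowered to $n^{1-\varepsilon}$. Conjecture~\ref{conj} would lower it to $O(n)$.

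\section{Related works}
\textbf{Polynomial-time solvers with small success probability.} Paturi and Pudl\'ak~\cite{paturi} studied this model, and Drucker, Nederlof and Santhanam~\cite{dns} related it to witness compression. W{\l}odarczyk~\cite{wlodarczyk} discusses the difference between certifying that a solution exists and recovering it. Our algorithm recovers the optimum. The recent paper~\cite{witness} records the question of $O(n)$-bit witnesses for Hamiltonian paths. It gives a success probability of $\frac12\prod_vd(v)^{-1}$ for Hamiltonian cycles, where $d(v)$ is the outdegree. This is $2^{-\Theta(n\log n)}$ on dense graphs.

\textbf{Sparsification.} The closest result to Theorem~\ref{thm:main} is the reduction in~\cite[Theorem 1.2]{aftereth} to a family of graphs of polylogarithmic degree, one of which contains an optimal tour. It and the related algorithms for TSP~\cite{subexp,realweights} are designed for subexponential running time. Theorem~\ref{thm:main} has the same kind of output, but computes each graph from its index in polynomial time, as an ensemble requires. Describing a set by a small sample and a sparse superset is the idea of the container method of Kleitman and Winston~\cite{kw}. The ball-growing argument in the proof of Theorem~\ref{thm:container} is standard for directed feedback sets~\cite{seymour}.

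\textbf{Hamilton cycles in expanders.} The proof of Theorem~\ref{thm:structure} is an absorption argument. Embedding a switching network to correct a permutation follows Hyde, Morrison, M\"uyesser and Pavez-Sign\'e~\cite{hyde} and Dragani\'c \emph{et al.}~\cite{draganic}. Brada\v c and Janzer~\cite{bradac} study Hamiltonicity of regular sublinear expanders. In our setting the costs impose another constraint. An exchange is known to be harmless only as a whole, so we must use all of its arcs or none.

\section{Conclusion}
Every TSP instance admits short candidate lists that can be computed in polynomial time from a sublinear hint. A solver's restriction to few choices per city is therefore compatible with exact optimality for arbitrary costs. The number of solvers needed to cover all instances is at most $(\log n)^{O(n)}$. Whether $2^{O(n)}$ solvers suffice remains open, as does the question of when good hints can be learned.

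\appendix
\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:structure}}
Permutations are composed from right to left. If $s$ is cyclic and $U$ is a nonempty subset of its domain, let $s_U$ be the induced cyclic order, that is, the first-return map to $U$. If $\sigma$ is supported in $U$, then every orbit of $s\sigma$ meets $U$, and the first-return map of $s\sigma$ is $s_U\sigma$. Hence
\begin{equation}\label{eq:lift}
s_U\sigma\text{ is cyclic}\quad\Longrightarrow\quad s\sigma\text{ is cyclic}.
\end{equation}
A family of permutation cycles is \emph{linear} if any two members share at most one point. The \emph{degree} of a point is the number of members containing it.

\begin{lemma}\label{lem}
Let $L$ be a sufficiently large integer, let $D=L^{2172}$, and let $2\le\ell\le L$. Let $s$ be a cyclic permutation of a set $U$ with $1\le|U|\le2^L$. Let $\mathcal F$ be a linear family of $\ell$-cycles on $U$, with all degrees at most $D$ and with $|\mathcal F|\ge D|U|/L^3$. Then $\mathcal F$ has a nonempty subfamily of disjoint cycles whose product $\sigma$ makes $s\sigma$ cyclic.
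\end{lemma}

\noindent\textbf{Proof of the theorem.} Let $s$ be the optimal tour. Call a cycle $f$ of length between $2$ and $L$ \emph{harmless} if
\[
\sum_{u\in f}c(u,s(f(u)))\le\sum_{u\in f}c(u,s(u)).
\]
If $\sigma\ne\mathrm{id}$ is a product of disjoint harmless cycles, then $s\sigma$ costs no more than $s$. By uniqueness, $s\sigma$ is not cyclic.

Given a nonempty $U\subseteq V$, take a maximal linear family of harmless cycles in $U$ with all degrees at most $D$. By Lemma~\ref{lem} and~\eqref{eq:lift}, it has fewer than $D|U|/L^3$ members of each length. The degrees sum to less than $D|U|/L$, so at least half of the points have degree below $D$. Color these points greedily with $DL$ colors so that points in a common member receive different colors. A harmless cycle within one color class could be added to the family. Hence there is none, and the tour arcs leaving each class form an $L$-locally optimal matching.

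Start with $U=V$ and repeat on the uncolored points. After at most $L+1$ rounds all points are colored, using at most $DL(L+1)\le L^{2175}$ colors. \qed

\subsection{Proof of Lemma~\ref{lem}}
We build gadgets that can permute five chosen points, at the price of a fixed permutation of some other points. We then select disjoint gadgets so that every subtour passes through a chosen point, and set the gadgets so as to merge the subtours. Put
\[
\phi=L^{-5},\quad\tau=L^{12},\quad A=L^{16},\quad\beta=L^{-40},\quad\zeta=L^{-180},\quad\Lambda=1/\zeta,\quad T=L\Lambda.
\]
Thus $D=T^{12}$. All numerical inequalities below are for sufficiently large $L$.

\medskip\noindent\textbf{Step 1: passing to an expander.}
A set \emph{splits} a member if it contains some but not all of its points. We claim that there are a set $Q\subseteq U$, of size $m$, and a nonempty subfamily on $Q$ such that:
\begin{enumerate}
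\item[(a)] every $S\subseteq Q$ with $|S|\le m/2$ splits at least $\phi D|S|$ members;
\item[(b)] any two points of a member are at distance more than $2T$ in the cyclic order $s_Q$.
\end{enumerate}
Maintain a partition of $U$, initially with one part. Discard every member that violates (b) in its part. Whenever a subset $S$ of a part violates (a), make $S$ a separate part and discard the members that it splits.

Initially at most $2T|U|$ pairs are within distance $2T$. Removing a point from a cyclic order creates at most $2T$ new such pairs, and $S$ contains at most $2T|S|$ in its own order. By linearity, each pair causes at most one discard. A point belongs to the smaller side $S$ at most $L$ times. The total number of discarded members is therefore at most
\[
2T|U|+(\phi D+4T)L|U|<D|U|/L^3.
\]
Some final part contains a member, which proves the claim.

By~\eqref{eq:lift}, we may work on $Q$ with this subfamily, and write $s$ for $s_Q$. Distances and intervals refer to $s$. All degrees lie in $[\phi D,D]$, and linearity gives $m\ge\phi D$.

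\medskip\noindent\textbf{Step 2: routes.}
Define a random walk as follows. At $x$, choose each member $f$ containing $x$ with probability $1/(2D)$, and otherwise take $f=\mathrm{id}$. Then move to $s(f(x))$. A step with $f\ne\mathrm{id}$ is a \emph{jump}, which \emph{takes off} at $x$ and \emph{lands} at $f(x)$. Let $K$ be the transition matrix. The backward walk first applies $s^{-1}$, then chooses $f$ by the same rule and applies $f^{-1}$. Every step has the same probability in both directions.

The matrix $P$ of $x\mapsto f(x)$ has the form $(I+P')/2$ with $P'$ doubly stochastic. Hence $\|Pw\|_2^2\le\langle w,Pw\rangle$. By (a), $(P+P^\top)/2$ has conductance at least $\phi/2$. Cheeger's inequality states that conductance $\Phi$ implies a spectral gap of at least $\Phi^2/2$~\cite{sj}. Thus $\|Pw\|_2^2\le(1-\phi^2/8)\|w\|_2^2$ whenever $w$ has sum zero. Since $s$ is a permutation, $K$ satisfies the same bound. It follows that
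\[
\frac1{2m}\le K^t(x,y)\le\frac3{2m}\qquad(t\ge\tau).
\]
A \emph{route from $y$ to $x$} is a walk of $3\tau$ steps from $s(y)$, conditioned to end at $x$. Summing over one of its three thirds gives the following property.
\begin{enumerate}
\item[(c)] If one third is omitted, the remaining steps have at most three times the probability that they have under independent forward and backward walks from $s(y)$ and $x$.
\end{enumerate}

\medskip\noindent\textbf{Step 3: reserved intervals.}
Take $\lfloor m/(2\Lambda)\rfloor$ disjoint intervals of $2\Lambda$ points, and reserve each independently with probability $\beta$. Let $R^+$ be the set of points within distance $\Lambda$ of a reserved interval. For $v\in Q$, let $N_v$ be the set of other points in members through $v$. Then $|N_v\cap R^+|$ is bounded by a sum of independent variables in $[0,4\Lambda]$ with total mean at most $2\beta LD$. By the Chernoff bound and $m\le2^L$, we can fix reserved intervals $I_1,\dots,I_b$ such that
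\begin{equation}\label{eq:reserve}
\beta m/4\le b\Lambda\le\beta m,\qquad |N_v\cap R^+|\le4\beta LD\quad\text{for all }v\in Q.
\end{equation}
In particular, $b\ge3$ and $|R^+|\le4\beta m$. The set $Q'$ of unreserved points has size at least $m/2$.

\medskip\noindent\textbf{Step 4: gadgets.}
Let $\Gamma$ be the symmetric group on $\{1,\dots,5\}$ if $\ell$ is even, and the alternating group if $\ell$ is odd. Put $r=\ell+5$, call $1,\dots,r$ \emph{lines}, and let $\Gamma$ fix the lines above $5$.

If a transposition $t$ shares exactly one point with an $\ell$-cycle $h$, then $h(th^{-1}t)$ is a $3$-cycle. So every $3$-cycle of lines is a product of two $\ell$-cycles, and every even permutation is a product of at most $2r$. If $\ell$ is even, one more gives every odd permutation. Concatenating such words for all elements of $\Gamma$ gives a sequence $h_1,\dots,h_N$ of $\ell$-cycles, with $N=O(L)$, such that every $\pi\in\Gamma$ is obtained by applying a subsequence in order.

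Choose a \emph{type} $a\in\mathbb Z/b\mathbb Z$, an \emph{offset} $o\in\{1,\dots,\Lambda\}$, and a point $z\in Q'$. The \emph{roots} $u_1,\dots,u_4$ are the points in positions $o$ and $\Lambda+o$ of $I_a$ and of $I_{a+1}$. The fifth root is $u_5=z$. Make the following random choices, each independently given its inputs.
\begin{itemize}
\item For each $i\le5$, choose a uniform member $e_i$ through $u_i$.
\item For each $j\le N$, choose a uniform point $v_j\in Q$ and a uniform member $f_j$ through it. Name its points $p_{j,i}$, where $i$ ranges over the lines moved by $h_j$, so that $f_j(p_{j,i})=p_{j,h_j(i)}$ and $v_j$ corresponds to the least such line.
\item For each line $i$, list its points $p_{j,i}$ by increasing $j$. If $i\le5$, put $e_i(u_i)$ at the beginning and $e_i^{-1}(u_i)$ at the end. Choose a route from each entry of the list to the next.
\end{itemize}
We call the points $u_i,v_j$ \emph{seeds}, and the members $e_i,f_j$ \emph{fixed members}.

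A \emph{slot} is an occurrence of a point in a fixed member or in the member used by a jump. Label it by that fixed member or route step, and by its position in the member. There are $O(L^3\tau)\le A$ possible labels.

The jumps divide a route into \emph{links}. A link goes from the initial slot of the route, or a landing slot, to the next take-off slot or the final slot. It advances along $s$ by between $1$ and $3\tau+1$ steps. Suppose that every route has a jump. A slot of a jump is incident with at most one link, so links join the slots into chains of at most two links. The interval spanned by such a chain, possibly a single slot, is a \emph{site}. Each root is a site by itself. The sites have at most $A$ points in total.

The outcome is a \emph{gadget} if:
\begin{itemize}
\item every route has a jump;
\item any two sites, not both roots, are at distance more than $T$;
\item no site other than a root meets a reserved interval.
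\end{itemize}
The \emph{territory} $W(g)$ of a gadget $g$ is the union of its sites. Its \emph{anchors} are the first points of its non-root sites. Let $X(g)$ consist of its anchors and its fifth root.

The members in a gadget are disjoint. For $\pi\in\Gamma$, let $\sigma_{g,\pi}$ be the product of all $e_i$, all members used by jumps, and those $f_j$ that occur in the subsequence for $\pi$. Follow $s\sigma_{g,\pi}$ from the first point of a site until it emerges just after the last point of a site. There are three cases.
\begin{itemize}
\item From $u_i$, the orbit follows the routes, changing line at the selected $f_j$. It emerges after $u_{\pi(i)}$.
\item From the first point on a line $i>5$, it follows the routes in the same way. It emerges after the last point on line $\pi(i)=i$.
\item From any other anchor, it makes one step, by a member that is always selected, and emerges after a non-root site.
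\end{itemize}
The orbits in the first two cases traverse every link, because the subsequence permutes the lines at each stage. The last two cases define a permutation of the non-root sites that does not depend on $\pi$. Let $\psi_g$ be the corresponding permutation of the anchors, fixing all other points. We also regard $\pi$ as a permutation of the roots. For gadgets with disjoint territories and any $\pi_g\in\Gamma$,
\begin{equation}\label{eq:model}
s\prod_g\sigma_{g,\pi_g}\quad\text{and}\quad s\prod_g\psi_g\pi_g\quad\text{have the same number of cycles.}
\end{equation}
Indeed, consider the points that are first in a site or lie outside all territories. Every cycle of either permutation meets this set, and the two first-return maps agree.

\medskip\noindent\textbf{Step 5: gadgets are well spread.}
Fix two slot labels. They involve at most two steps of at most two routes. In each such route omit a third containing neither step, and ignore the other routes. By (c), what remains has at most nine times its probability in the \emph{free model}, in which the retained parts are independent forward and backward walks.

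Reveal the free model in this order: roots, other seeds, fixed members, and walk steps. Each member is attached at a point already known. Call its other $\ell-1$ slots, and also all seeds, \emph{origins}. A slot that is not an origin is the attachment point of a jump, and is joined by a link to an origin. Thus the site of either labeled slot contains an origin, and different sites give different origins.

Given the past, each member through the attachment point has probability at most $1/(\phi D)$. By linearity and $m\ge\phi D$, an origin other than a root takes any given value with conditional probability at most $1/(\phi D)$. By~\eqref{eq:reserve}, it falls in $R^+$ with probability at most $4\beta L/\phi$. Two origins in one member are more than $2T$ apart, by (b).

If two sites are within distance $T$, their origins are within distance $2T$. If a site meets a reserved interval, its origins lie in $R^+$. We take a union bound over labels and origins, and use (c) for routes with no jump. For every choice of roots, the outcome fails to be a gadget with probability at most
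\[
3A(1-\phi/2)^\tau+9A^4\frac{4T+1}{\phi D}+9A^2\frac{4\beta L}{\phi}<\frac12.
\]

Now choose $a,o,z$ uniformly and independently. Given them, run the construction conditioned on producing a gadget. Give each gadget $g$ the weight $q_g=2\zeta|Q'|\Pr(g)$. Put $\alpha=L^{80}\zeta$. We claim:
\begin{enumerate}
\item[(W1)] the gadgets with a given fifth root in $Q'$ have total weight $2\zeta$;
\item[(W2)] the gadgets of a given type have total weight at least $L$;
\item[(W3)] for each $x$, the gadgets with $x\in W(g)$ have total weight at most $\alpha$;
\item[(W4)] for $x\ne y$, the gadgets with $x,y\in X(g)$ have total weight at most $1/D$.
\end{enumerate}
The first is immediate. The weight in the second is $2\zeta|Q'|/b\ge1/\beta$.

For the other two, the conditioning costs a factor of at most two. Each seed takes any given value with probability at most $4/(\beta m)$. Since degrees lie in $[\phi D,D]$, each slot of a fixed member does so with probability at most $\lambda=4/(\beta\phi m)$. In the free model the same bound holds for walk positions, by double stochasticity, and hence for slots of jumps. The weight in (W3) is thus at most
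\[
2\zeta m\cdot18A^2\lambda\le\alpha.
\]
Two distinct origins, not both roots, take a given pair of values with probability at most $\lambda/(\phi D)$. For origins in different members, condition on the earlier one. For origins in the same member, the pair determines the member and its attachment point. Sum over two labels, two origins, and their positions in the sites beginning at $x$ and $y$. The weight in (W4) is at most
\[
2\zeta m\cdot18A^6\frac{\lambda}{\phi D}\le\frac1D.
\]

\medskip\noindent\textbf{Step 6: selecting gadgets.}
We claim that there is a set of gadgets with disjoint territories, including every type, such that every orbit of $\theta=s\prod_g\psi_g$ contains a root.

Select each gadget independently with probability $q_g$. Each bad event $E$ will require that all gadgets in a set $E^+$ are selected and that none in a set $E^-$ are. Write $E\sim E'$ if the two events make opposite requirements on some gadget. The lopsided local lemma~\cite{es,mt} states that all bad events can be avoided if there are numbers $w_E\in[0,1)$ with
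\begin{equation}\label{eq:lll}
\Pr(E)\le w_E\prod_{E'\sim E}(1-w_{E'}).
\end{equation}
There are three kinds of bad events.

An \emph{overlap event} selects two given gadgets with intersecting territories. A \emph{type event} selects no gadget of a given type.

An \emph{orbit event} of length $t$ is specified by distinct points $x_1,\dots,x_t\in Q'$ and a set $E^+$ of gadgets with disjoint territories. Each of these gadgets has an anchor among the $x_i$, and none has its fifth root among them. Put $y_i=(\prod_{g\in E^+}\psi_g)(x_i)$. We require that $x_{i+1}=s(y_i)$ for $i<t$, and that either $t=T$, or $t<T$ and $s(y_t)=x_1$. The set $E^-$ consists of all other gadgets $g$ for which $X(g)$ contains some $x_i$ or $y_i$.

Avoiding these events proves the claim. Every orbit of $\theta$ then contains a fifth root or a reserved point. In the latter case it contains a whole reserved interval, since no anchor is reserved, and hence it contains a root.

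To estimate the orbit events, fix $t$, a point $v$, and one of the $2t$ positions in $(x_1,y_1,\dots,x_t,y_t)$. Consider the events with $v$ in that position. Explore the sequence forward and backward from $v$. At each new point $x$, reveal which gadgets with $x\in X(g)$ are selected. Stop if $x$ is reserved, is the fifth root of a selected gadget, or belongs to $X(g)$ for two selected gadgets. Otherwise the next point is determined. On any of the events under consideration, this exploration recovers the sequence and $E^+$ without stopping. So these events are mutually exclusive.

The exploration examines between $t$ and $2t$ distinct points. When it first examines $x$, the unrevealed gadgets with fifth root $x$ have weight at least $2\zeta-2T/D\ge\zeta$, by (W1) and (W4). None may be selected. The total probability of these events is therefore at most $e^{-\zeta t}$.

If $t<T$, there is a second bound. The orbit is closed and $t<m$, so $x_i\ne y_i$ for some $i$. Call such indices and their gadgets \emph{active}. For cyclically consecutive active indices $i,j$, the anchors $y_i$ and $x_j$ are distinct and within distance $T$. They therefore belong to different gadgets. It follows that the last active gadget to be discovered has two distinct anchors, each within distance $T$ of an anchor of a gadget discovered earlier. One of the two differs from the point at which it is discovered. There are at most $2T$ examinations and at most $2TA$ known anchors. By (W4), such a discovery has probability at most
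\[
2T\cdot2TA(2T+1)/D\le T^{-8}.
\]
Both bounds remain valid if we condition on selecting one given gadget with anchor $v$, since that gadget is revealed first.

Put $\eta_+=\zeta/4$ and $\eta_-=\zeta/(8\alpha)=L^{-80}/8$. Define
\[
w_E=\Pr(E)\exp\Big(\eta_+|E^+|+\eta_-\sum_{g\in E^-}q_g\Big).
\]
For an orbit event of length $t$, the exponential factor is at most $e^{\zeta t/2}$, by (W3). Also $\min\{e^{-\zeta t},T^{-8}\}\,e^{\zeta t/2}\le T^{-4}$. Hence the sum of $w_E$ over all orbit events passing through a given point $v$ is at most
\[
2T^2\big(T^{-4}+e^{-L/2}\big)\le3T^{-2}.
\]
If we keep only those with $g\in E^+$, for a given gadget $g$ with anchor $v$, the sum is at most $3T^{-2}q_g$. A type event has $w_E\le e^{-L/2}$, by (W2). Using (W3) for overlaps, we obtain for every $g$
\begin{align*}
\sum_{E:\,g\in E^+}w_E&\le\big(2A\alpha+3AT^{-2}\big)q_g\le\frac{\eta_-q_g}{2},\\
\sum_{E:\,g\in E^-}w_E&\le3AT^{-2}+e^{-L/2}\le\frac{\eta_+}{2}.
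\end{align*}
In particular, every $w_E$ is at most $1/2$. Since $1-w\ge e^{-2w}$ on $[0,1/2]$, these two bounds give~\eqref{eq:lll}. The claim follows.

\medskip\noindent\textbf{Step 7: merging the subtours.}
Fix the gadgets from Step 6. At first allow each $\pi_g$ to be any permutation of the five roots, and choose $\pi=\prod_g\pi_g$ to minimize the number of cycles of $\theta\pi$. The roots of each gadget lie in one cycle, since otherwise a transposition of two of them would merge two cycles. Each cycle of $\theta\pi$ is therefore invariant under $\pi$, and hence under $\theta$. Each reserved interval lies in one orbit of $\theta$, a gadget of type $a$ joins $I_a$ to $I_{a+1}$, and every orbit of $\theta$ contains a root. Thus $\theta\pi$ is cyclic.

If $\ell$ is odd, we must also make each $\pi_g$ even. Call two gadgets \emph{neighbors} if they are consecutive, in order of offset, on some reserved interval. Every type is present, so the neighbor graph is connected. Let neighbors $g,g'$ have roots $u,v$ and $u'=s^d(u),v'=s^d(v)$ on that interval, where $1\le d<\Lambda$. Replace $\pi_g$ by $(u\ v)\pi_g$ and $\pi_{g'}$ by $\pi_{g'}(u'\ v')$. This conjugates $\theta\pi$ by the permutation exchanging $s^i(u)$ and $s^i(v)$ for $1\le i\le d$. So $\theta\pi$ remains cyclic, while both $\pi_g$ and $\pi_{g'}$ change sign. Working inward from the leaves of a spanning tree, we make all but one of the $\pi_g$ even.

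The last one is then even as well. Indeed, cycles of odd length are even permutations, so $s\prod_g\sigma_{g,\mathrm{id}}$ has the sign of $s$. By~\eqref{eq:model}, so does $\theta$. The cyclic permutation $\theta\pi$ has this sign too, and hence $\pi$ is even.

In either case all $\pi_g$ now belong to $\Gamma$. By~\eqref{eq:model}, $\sigma=\prod_g\sigma_{g,\pi_g}$ makes $s\sigma$ cyclic. It is a product of disjoint members, and the product is nonempty because it includes the members $e_i$. \qed

\subsection{Proof of Theorem~\ref{thm:container}}
\textbf{The number of rounds.} Consider one round. Orient $B^-$ from tails to heads and $B^+$ from heads to tails. The constraints on $\xi$ say that $|\xi|$ is a circulation. Since $\xi$ is basic, at most $2n$ edges have $|\xi_e|<1$. In particular,
\[
|B^+|\ge\tfrac12\sum_e|\xi_e|\ge|B|/4-n.
\]
Call an oriented edge \emph{descending} if the height strictly decreases along it. By the choice of the heights of heads, at most $Jn$ edges of $B^-$ descend. All descending edges of $B^+$ lie in $Z$.

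In each component of $B_0$, take a median height with respect to volume. Let $S$ and $S'$ be the sets of vertices strictly below and strictly above it. Each has at most half of the volume. Edges entering $S$ or leaving $S'$ descend. The flow across either cut is the same in both directions. So the number of edges in that cut is at most twice the number of descending edges in the component, plus the number of its edges with $|\xi_e|<1$. Every edge of $B^+\setminus Z$ has ends of different heights, and so meets $S\cup S'$. Summing over the components and using expansion gives
\[
\gamma\big(|B|/4-n-|Z|\big)\le4(|Z|+Jn)+4n.
\]
Since $|B|\ge100Jn/\gamma$, it follows that $|Z|\ge\gamma|B|/32$. For any hint, there are therefore $O(\log^3n)$ rounds, each taking polynomial time.

\medskip\noindent\textbf{Ordering the matching.} Linear programming duality gives vertex potentials $p$ such that $c(u,v)-p(u)-p(v)$ is nonpositive on $B^-$ and nonnegative on $B^+$. Write an arc as $a=(u_a,v_a)$. Form a digraph on $M\cap B^+$ with $a\to b$ whenever $(u_a,v_b)\in B^-$. It has no loops. It has no directed cycle of length at most $L$, since the potentials would cancel around that cycle and contradict local optimality.

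We can make this digraph acyclic by deleting $O(|M|\log^2n/L)$ vertices. In a subdigraph with $N\ge2$ vertices, the out-ball and the in-ball of radius $\lfloor L/2\rfloor$ about a vertex meet only at that vertex. One of them has at most $(N+1)/2$ vertices. In that direction, some ball of smaller radius is followed by a layer at most $O(\log n/L)$ times its size. Otherwise the balls would grow beyond $n$. Delete the layer and charge it to the ball. Every remaining cycle lies inside the ball or outside it, so we recurse on both sides. Each vertex is charged $O(\log n)$ times, which gives the stated bound.

Let $M'$ be the set of remaining arcs, and order it so that $a\to b$ implies $a\prec b$.

\medskip\noindent\textbf{Choosing the hint.} Put each arc of $M'$ into $F$ independently with probability $1/L$, and list $F$ in the order $\prec$. Identify each finite height with the corresponding arc of $F$, and extend $\prec$ to $\pm\infty$. Call a pair $(u,a)$, with $a\in M'$, \emph{early} if $(u,v_a)\in B^-$ and $a\prec h(u)$. For each $u$, the number of early pairs is the number of failures before the first success in a finite sequence of trials. Its mean is at most $L$. By Markov's inequality, we can fix $F$ with $|F|\le3|M|/L$ and with at most $3nL$ early pairs.

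Every $a\in M'$ satisfies $a\prec h(u_a)$. If also $a\prec h(v_a)$, then $a$ belongs to at least $J$ early pairs. Hence all but $3nL/J$ arcs of $M'$ satisfy $h(v_a)\preceq a\prec h(u_a)$, and these arcs are not in $Z$.

In each round, let the hint list $F$ and then $M\cap Z$. This maintains $M\subseteq B\cup Y$ and $Y\subseteq M$. The two lists have $O(|M|\log^2n/L+nL/J)$ entries. Each entry and each list length takes $O(\log n)$ bits. Multiplying by the number of rounds gives the bound on the hint. The output has at most $100Jn/\gamma+n$ arcs. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\textbf{Proof.} Take $C$ sufficiently large. If $k^C\ge n$, use complete lists and no hint. Otherwise $n>2^C$, so $k$ is large. Make the optimal tour unique, and put
\[
L=k^8,\qquad\chi=L^{2175},\qquad J=\chi L^2\le n.
\]
By Theorem~\ref{thm:structure}, with the constant from its proof, the tour is a union of $\chi$ disjoint $L$-locally optimal matchings, some possibly empty. Concatenate their hints from Theorem~\ref{thm:container}. The total length is
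\[
O\!\left(\frac{nk^6}{L}+\chi\,\frac{nLk^4}{J}\right)=O(n/k^2).
\]
Run Algorithm~\ref{alg} on each of these hints. The union of the outputs contains the tour and has at most $\chi Jk^3n$ arcs. At most $n/k^4$ cities have more than $\chi Jk^7$ outgoing arcs in this union. Append their true successors to the hint, using $O(n/k^3)$ more bits, and give these cities lists of length one. Every list now has length at most $\chi Jk^7\le k^C$, and the hint has at most $n/k$ bits. \qed

\subsection{Proof of Theorem~\ref{thm:ensemble}}
\textbf{Proof.} Apply Theorem~\ref{thm:main} with $k=\lceil\log n\rceil$. Let $y$ contain the hint and, for each city, the position of its successor in its list. This takes $O(n\log\log n)$ bits and can be padded to a fixed length. The algorithm computes the lists and reads off the successors. If $y$ does not describe a tour in this way, it returns an arbitrary tour. Some $y$ gives an optimal tour, and choosing $y$ uniformly gives the stated probability. \qed

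\end{document}
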